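# A Simple Hardness Proof for Weakly-Coupled Distributed Agents

Claude

*Autonomous unpublished manuscript*

**Categories and Subject Descriptors**

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence—*multiagent systems*

**General Terms**

Theory

**Keywords**

planning, game theory, NP-hardness

## 1. INTRODUCTION

Planning in partially observable stochastic games (POSGs) is intractable in general [2]. Guo and Lesser [7] study a subclass in which one agent can affect another only by changing the actions open to it. They prove that it is NP-hard to decide whether such a game has a Nash equilibrium worth at least $k$ to every agent, even with 2 agents and a horizon of 2. This theorem is our subject. We do not treat their action elimination algorithm.

Their proof simulates a normal form game, so the difficulty lies in the corresponding theorem for those games. That theorem is due to Gilboa and Zemel [6], whose results were later reproved with imitation games [9]. Guo and Lesser rely on the version of Conitzer and Sandholm [4], which builds a game with four kinds of strategies and eleven payoff rules and then classifies its mixed equilibria.

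A separate line of work obtains hardness from private information among agents with a common payoff [10, 11]. The argument closest to ours is that of Chu and Halpern [3]. There, one player selects a literal from a random clause, while the other assigns a truth value to a random variable of that clause. We borrow two of their ideas: a random start makes a policy spell out a whole certificate, and a joint policy with the highest common payoff is automatically an equilibrium. Their players' observations are correlated, whereas initial states in the present model are independent. Games with independent questions are known as free games [1].

In this paper, we start from set splitting, which removes the need for truth values and for different player roles. First, we prove the theorem of Guo and Lesser with two identical agents that only have to avoid choosing the same bridge. The proof needs no intermediate game and no best-response calculation, and it covers deterministic and randomized policies at once. Then, as a supplement, we show that fixed initial states suffice when policies may be randomized. The only outside result used is the NP-hardness of satisfiability for formulas in conjunctive normal form [5].

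## 2. FORMAL MODEL

We recall the model of [7] for two agents. A POSG with state-dependent action sets specifies the following for each agent $i \in \{1,2\}$, as explicit tables.

- A finite set $S_i$ of local states, and an initial distribution $s_i^0$ on it.
- A finite set $A_i$ of actions.
- A function $B_i : S_1 \times S_2 \rightarrow 2^{A_i}$, listing the actions that agent $i$ may take in each joint state.
- Local transition probabilities $P_i(s_i' \mid s_i, a_i)$.
- Local rewards $R_i(s_i, a_i)$.

The two agents draw their initial states and their transitions independently. With a horizon of 2, each agent acts twice, and its utility is the sum of its two rewards.

DEFINITION 1. *A* deterministic policy *for agent $i$ selects an action in $B_i(s)$, given only $s_i$ and $B_i(s)$. A* randomized policy *may also use the agent's private coins. A pair of policies is a* Nash equilibrium *if neither agent can raise its expected utility by changing its own policy alone.*

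In the games below, each agent's second action is forced. It therefore makes no difference whether agents remember their histories, or whether they toss their coins before or during play.

The following example extends the rover scenario of [7]. A river has three narrow bridges $x, y, z$. Each of two rovers lands, independently and unseen by the other, at a random site from which only some bridges can be reached. If the sites offer $\{x,y\}$ and $\{y,z\}$, the rovers can always avoid each other: rover 1 uses $y$, and rover 2 uses $x$ or $z$. If a third site offers $\{x,z\}$, each rover needs at least two of the three bridges, so they sometimes meet. The question is whether the bridges can be divided so that each rover can reach one of its own from every site.

## 3. COMPLEXITY

The problem POSG-NE takes a game as above and a number $k$. It asks whether some Nash equilibrium gives every agent an expected utility of at least $k$.

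THEOREM 1. *With 2 agents and a horizon of 2, POSG-NE is NP-hard. This holds whether policies must be deterministic or may be randomized.*

**Proof:** We reduce from SET SPLITTING [8]. The input is a finite set $X$ and a nonempty family $F$ of nonempty subsets of $X$. The question is whether there is a *splitting*, that is, a pair of disjoint sets $X_1, X_2 \subseteq X$ that each meet every member of $F$.

For completeness, here is the standard reason that this problem is NP-hard. Given a formula in conjunctive normal form, let $X$ consist of all literals and a new element $\bot$. Let $F$ consist of $\{v, \neg v\}$ for each variable $v$ and $C \cup \{\bot\}$ for each clause $C$. The true literals of a satisfying assignment and the rest of $X$ form a splitting. Conversely, in any splitting, a side without $\bot$ contains exactly one literal of each variable and meets every clause, so it is a satisfying assignment.

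Now regard the elements of $X$ as bridges and the members of $F$ as landing sites. Each agent has states $F \cup X$ and actions $X \cup \{\mathit{cross}, \mathit{wait}\}$, and starts at a uniformly random site. Action $x \in X$ leads to state $x$, and the other two actions leave the state unchanged. The action *cross* earns 1, and all others earn 0. The available actions are

$$
B_i(s_1,s_2)=
\begin{cases}
s_i & \text{if } s_i \in F,\\
\{\mathit{wait}\} & \text{if } s_1 = s_2 \in X,\\
\{\mathit{cross}\} & \text{otherwise.}
\end{cases}
$$

Set $k=1$. The construction takes polynomial time. In this game, each agent picks a bridge offered by its site. Both receive utility 1 if the bridges differ, and 0 if they coincide.

Suppose that $X_1, X_2$ is a splitting. At each site, let agent $i$ pick a fixed available bridge in $X_i$. Both agents always receive 1. No outcome pays more, so these deterministic policies form a Nash equilibrium, even against randomized deviations.

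Conversely, suppose that some pair of policies, possibly randomized, has expected utility at least 1. Let $X_i$ be the set of bridges that agent $i$ picks with positive probability. The agent can land at any site, so $X_i$ meets every member of $F$. The two picks are independent, since each depends only on that agent's own site and coins. A bridge in $X_1 \cap X_2$ would thus be picked by both with positive probability, making the expected utility less than 1. Hence $X_1, X_2$ is a splitting. □

## 4. FIXED INITIAL STATES

The proof of Theorem 1 is complete, and it uses the initial distributions that the model provides. The reduction in [7] does without them, but it needs randomized policies, since the pure equilibria of a normal form game can be listed directly. We now recover this case too.

The idea is to let an agent object that the other's bridge cannot be reached from some site. Such objections play the role of the clause strategies of Conitzer and Sandholm [4], and the step of adding the two utilities is also theirs.

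THEOREM 2. *When policies may be randomized, POSG-NE is NP-hard with 2 agents, a horizon of 2, fixed initial states and deterministic transitions.*

**Proof:** Take an instance of SET SPLITTING with $m = |X| \geq 2$. Each agent begins in a state *start*. There it has one action for each member of $F \cup X$, which earns 0 and leads to a state of that name. In any other state $s_i$, agent $i$ has a single available action, which leaves its state unchanged. Writing $s_j$ for the other agent's state, this action is

- *cross*, with reward $0$, if $s_i$ and $s_j$ are distinct bridges;
- *object*, with reward $1$, if $s_i$ is a site and $s_j$ is a bridge outside it;
- *wait*, with reward $-m$, otherwise.

Set $k=0$. Again the construction takes polynomial time.

Given a splitting, let agent $i$ choose uniformly from $X_i$, so that both receive 0. Deviating to a bridge earns at most 0. Any site contains the other agent's bridge with probability $q \geq 1/m$, so deviating to a site earns $1-q-mq<0$. This is the required equilibrium.

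Conversely, take an equilibrium in which both expected utilities are at least 0. The two utilities sum to 0 when the agents choose distinct bridges, and to at most $1-m<0$ otherwise. So the agents choose distinct bridges with probability 1, and each receives 0. By independence, the supports $X_1, X_2$ of their choices are disjoint subsets of $X$. If one support missed a member of $F$, the other agent could choose that site and earn 1. Hence $X_1, X_2$ is a splitting. □
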